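\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\RePart}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Cayley-Series Quantum Algorithms for Sylvester Equations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorems of Wang and Liu on block-encoding the solution of the Sylvester equation $AX+XB=C$. The inputs are exact unit block-encodings of $A,B,C$, and the spectra of $A$ and $B$ lie in the open right half-plane. Under a known field-of-values (FoV) gap $\mu$, we reach error $\eps$ with $O(\mu^{-1}\log\frac1{\eps\mu})$ queries to $A$ and $B$ and with normalization $4/\mu$, in place of their $O(\mu^{-2})$. Under a known strip-resolvent bound $\gamma$, we use $O(\gamma\log\frac\gamma\eps)$ queries and normalization at most $20\gamma^2$. In both cases $C$ is queried once. The proof needs neither the matrix sign function nor a quadrature rule. Smith's series factors $X$ as a row times $C$ times a column, and the row and the column are each read off from the inverse of a block-bidiagonal matrix.
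\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The Sylvester equation
\begin{equation}\label{eq:syl}
AX+XB=C
\end{equation}
is a standard problem of control theory and numerical linear algebra. Classically it is solved by Schur reduction, by projection, or by iteration \cite{BS,Simoncini,Smith}. On a quantum computer one can ask for a block-encoding of $X$, that is, a unitary containing $X/\beta_X$ as a block \cite{SLBB}. The cost of such an algorithm has two parts: the number of queries to the coefficients, and the normalization $\beta_X$.

Wang and Liu \cite{WL} obtained a query count that is linear in a conditioning parameter and logarithmic in the precision, for coefficients that need not be normal or diagonalizable. Their main theorems cover two regimes, an FoV gap and a strip-resolvent bound \cite[Theorems 6.2 and 6.3]{WL}. They represent $X$ as a block of a matrix sign, discretize the sign integral by a log-sinc rule, and implement a weighted sum of shifted inverses. The error analysis involves resolvent estimates for an augmented matrix, a contour shift, Poisson summation and two tail bounds. We prove both theorems without these steps.

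\subsection{Cayley series}
Let $P_K=(\I-K)(\I+K)^{-1}$ be the Cayley transform of $K$. Equation \eqref{eq:syl} telescopes to
\[
X-P_A^NXP_B^N=2\sum_{j=0}^{N-1}P_A^j(\I+A)^{-1}\,C\,(\I+B)^{-1}P_B^j .
\]
The truncation error is therefore known exactly. Up to a constant, the factors to the right of $C$ form the first block column of the inverse of
\[
\begin{bmatrix}
\I+B\\
-(\I-B)&\I+B\\
&\ddots&\ddots\\
&&-(\I-B)&\I+B
\end{bmatrix}.
\]
The factors to the left arise in the same way from $A^*$. The norm of this inverse is controlled by the resolvent on the imaginary axis, uniformly in $N$. The algorithm is thus two matrix inversions with one query to $C$ between them. Multiplying the first block row by a scalar brings the normalization down to the size of the column.

\subsection{Main results}
Suppose that exact unit block-encodings of $A,B,C$ are given, and let $\eps\in(0,1]$. We construct block-encodings of $X$ with error less than $\eps$ in the two regimes of \cite{WL}.

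\begin{enumerate}
\item \textbf{Regime (R1): FoV gap.} Suppose that the Hermitian parts of $A$ and $B$ are at least $\mu\I$ for a known $\mu>0$. Theorem~\ref{thm:R1} gives $\beta_X=4/\mu$ with $O(\mu^{-1}\log\frac1{\eps\mu})$ queries to $A$ and $B$. This implies \cite[Theorem 6.2]{WL}. It also implies the normalization bound of the banded refinement \cite[Theorem 6.7]{WL}, with no bound $\tau$ on the imaginary parts of the numerical ranges.

\item \textbf{Regime (R2): strip-resolvent bound.} Suppose that $A$ and $B$ have spectra in the open right half-plane, and that the augmented matrix has resolvent norm at most a known $\gamma$ on a strip about the imaginary axis. Theorem~\ref{thm:R2} gives $\beta_X=20\gamma_A\gamma_B$ with $O(\gamma\log\frac\gamma\eps)$ queries to $A$ and $B$. Here $\gamma_A,\gamma_B\le\gamma$ are resolvent bounds for the two coefficients. This implies \cite[Theorem 6.3]{WL}.
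\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Normalizations and query bounds. The constant $c=9+36/\pi\approx20.46$ is that of \cite{WL}.}
\begin{tabular}{llll}
\toprule
Regime & $\beta_X$ in \cite{WL} & $\beta_X$ here & Queries to $A,B$\\
\midrule
FoV gap & $c/\mu^2$ & $4/\mu$ & $O(\mu^{-1}\log\frac1{\eps\mu})$\\
FoV gap, banded & $4/\mu+4(1+1/\pi)\tau/\mu^2$ & $4/\mu$ & $O(\mu^{-1}\log\frac1{\eps\mu})$\\
Strip-resolvent & $c\,\gamma_A\gamma_B$ & $20\,\gamma_A\gamma_B$ & $O(\gamma\log\frac\gamma\eps)$\\
\bottomrule
\end{tabular}
\end{table}

Wang and Liu deduce their theorems from intermediate statements about the log-sinc rule \cite[Theorems 6.9 and 6.10]{WL}. We do not use that rule and do not reprove its error formula. Their normalization in terms of nodewise resolvent bounds has a counterpart here, with roots of unity as the nodes (Theorem~\ref{thm:nodewise}). Their extensions to generalized equations, matrix roots, geometric means and Riccati equations are not treated.

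\subsection{Relation to prior work}
The ingredients of the proof are known, and the contribution is to combine them. The series is due to Smith \cite{Smith}. Generating a sequence of iterates from a block-triangular system is the history-state method of quantum differential-equation solvers \cite{Berry}, and it appears with matrix generating functions in \cite{LSeig}. Rescaling one block row is the block preconditioning of Low and Su \cite{LSpre}. Inversion is by quantum singular value transformation (QSVT) \cite{GSLW}, the same primitive as in \cite{WL}.

The closest construction is that of Simon, Berry and Somma \cite{SBS}. They estimate an entry of the solution of a differential Sylvester equation as an overlap of two history states, and they also discuss preconditioning. Their histories consist of matrix exponentials, which must be approximated, and the operator between them is a short-time integral. With the Cayley transform the linear systems are exact and affine in $A$ and $B$, and the middle operator is $C$ itself. This is why a single logarithm suffices below.

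Somma, Low, Berry and Babbush \cite{SLBB} treat diagonalizable coefficients. When the vectorized Sylvester operator has positive Hermitian part, their normalization and query count are both linear in a condition number, up to logarithmic factors. Dalzell and Su \cite{DS} combine resolvents on the unit circle, M\"obius maps and two-sided block preconditioning to encode oblique projectors under a spectral-set condition, and they apply this to \eqref{eq:syl}. Their normalization is close to the norm of the projector and can be smaller than ours. Their queries are to the augmented matrix, which contains $C$. A collective bound on a column of resolvents is also used, for matrix polynomials, in \cite{WZD}.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:series} factors $X$, and Section~\ref{sec:impl} implements the factors. Section~\ref{sec:main} deduces the two main theorems and then gives the nodewise variant. Appendix~\ref{app:strip} sharpens the ancilla count in regime (R2). The main theorems depend on neither the nodewise variant nor the appendix.

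\section{Model and QSVT inverse primitive}\label{sec:model}
\subsection{Norms and block-encodings}
We use the operator norm and write $H(K)=(K+K^*)/2$. Logarithms inside $O(\cdot)$ are taken to be at least one. A matrix is \emph{positive stable} if its eigenvalues have positive real parts. For a positive stable contraction $K$, put
\[
\gamma(K):=\sup_{t\in\R}\norm{(K+it\I)^{-1}} .
\]
Then $\gamma(K^*)=\gamma(K)\ge\norm{K^{-1}}\ge1$.

The \emph{encoded block} of a unitary $U$ with $m$ ancillas is the contraction $W=(\bra{0^m}\otimes\I)U(\ket{0^m}\otimes\I)$. We call $U$ a block-encoding of $T$ with normalization $\beta$ and error $\norm{T-\beta W}$. It is an \emph{exact unit} block-encoding if $W=T$.

Throughout, $U_A,U_B,U_C$ are exact unit block-encodings of $A,B,C$, with $a_A,a_B,a_C$ ancillas. In particular, $A,B,C$ are contractions. We write $q_A,q_B,q_C$ for the numbers of queries, including adjoint and controlled ones. We use the usual rules \cite[Section 4]{GSLW}: encoded blocks can be multiplied, adjoined and averaged with signs, and a known diagonal contraction is encoded by a controlled rotation.

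\subsection{The QSVT inverse primitive}
\begin{proposition}[{\cite[Theorem 41]{GSLW}}]\label{prop:qsvt}
Let an exact unit block-encoding of an invertible matrix $T$ be given, and let $\kappa\ge\max\{2,\norm{T^{-1}}\}$ and $0<\eta\le1/\kappa$. There is a circuit with $O(\kappa\log(1/\eta))$ queries and $O(1)$ further ancillas whose encoded block $W$ satisfies $\norm{W-T^{-1}/(2\kappa)}\le\eta$.
\end{proposition}

\subsection{The two regimes}
As in \cite{WL}, the hypotheses refer to the coefficients after any preliminary shift, rotation and scaling. Both regimes of that paper also assume $\norm M\le1$ for
\[
M=\begin{bmatrix}A&C\\0&-B\end{bmatrix},
\]
which we do not need.

\begin{assumption}[FoV gap regime (R1)]\label{ass:R1}
There is a known $\mu\in(0,1]$ with $H(A)\succeq\mu\I$ and $H(B)\succeq\mu\I$.
\end{assumption}

\begin{assumption}[Strip-resolvent regime (R2)]\label{ass:R2}
The matrices $A$ and $B$ are positive stable. For some $a\in(0,1)$ and a known $\gamma$, one has $\norm{(z\I-M)^{-1}}\le\gamma$ whenever $|\RePart z|\le a$.
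\end{assumption}

Positive stability is the half-plane separation required in \cite[Theorem 6.3]{WL}. It makes the spectra of $A$ and $-B$ disjoint, so \eqref{eq:syl} has exactly one solution.

\section{Cayley-series representation of the solution}\label{sec:series}
If $K$ is positive stable, the eigenvalues of $P_K=(\I-K)(\I+K)^{-1}$ lie in the open unit disk. Hence the infinite block column
\[
V_K:=\sqrt2\sum_{j\ge0}\ket j\otimes P_K^j(\I+K)^{-1}
\]
is a bounded operator. Let $V_{K,N}$ consist of its first $N$ blocks. Note that $P_{K^*}=P_K^*$.

\begin{lemma}[Smith's series]\label{lem:smith}
Let $A,B$ be positive stable, let $C$ be any matrix, and let $X$ solve \eqref{eq:syl}. Then
\[
X_N:=V_{A^*,N}^*(\I\otimes C)V_{B,N}=X-P_A^NXP_B^N,
\qquad
X=V_{A^*}^*(\I\otimes C)V_B .
\]
\end{lemma}

\begin{proof}
Expanding the products shows that $(\I+A)X(\I+B)-(\I-A)X(\I-B)=2C$. Hence
\[
X-P_AXP_B=2(\I+A)^{-1}C(\I+B)^{-1}.
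\]
Multiply by $P_A^j$ on the left and $P_B^j$ on the right, and sum over $0\le j<N$. This is the first identity. The second follows as $N\to\infty$.
\end{proof}

\begin{lemma}[Tail of the column]\label{lem:tail}
If $K$ is a positive stable contraction and $\norm{V_K}\le v$, then $v^2\ge\frac12$ and $\norm{V_KP_K^N}\le v\,e^{-N/(4v^2)}$.
\end{lemma}

\begin{proof}
Split off the first block and use $\norm{\I+K}\le2$:
\begin{equation}\label{eq:drop}
\norm{V_Kx}^2-\norm{V_KP_Kx}^2=2\norm{(\I+K)^{-1}x}^2\ge\tfrac12\norm x^2\ge\frac{\norm{V_Kx}^2}{2v^2}.
\end{equation}
Thus $v^2\ge\frac12$, and each application of $P_K$ multiplies $\norm{V_Kx}^2$ by at most $1-1/(2v^2)\le e^{-1/(2v^2)}$.
\end{proof}

\section{Bidiagonal implementation of the series}\label{sec:impl}
Let $N\ge2$ be a power of two, and introduce a clock register with basis $\ket0,\dots,\ket{N-1}$. Put
\[
J:=\sum_{j=0}^{N-2}\ket{j+1}\bra j,\qquad
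E:=\ket0\otimes\I,\qquad
T_K:=\tfrac14\bigl(\I\otimes(\I+K)-J\otimes(\I-K)\bigr).
\]
The matrix $J$ is a cyclic shift times $\diag(1,\dots,1,0)$, and $T_K$ is the average of $\I\otimes\I$, $\I\otimes K$, $-J\otimes\I$ and $J\otimes K$. An exact unit block-encoding of $T_K$ therefore costs $O(1)$ queries to one of $K$ and $O(1)$ further ancillas.

\subsection{Uniform conditioning bound}
\begin{lemma}[The bidiagonal inverse]\label{lem:inverse}
For every positive stable contraction $K$ and every $N$,
\[
T_K^{-1}E=\sqrt8\,V_{K,N},\qquad \norm{T_K^{-1}}\le\sqrt{20}\,\gamma(K).
\]
Consequently $\norm{V_K}\le\sqrt{5/2}\,\gamma(K)$.
\end{lemma}

\begin{proof}
For $|z|\le1$, the geometric series gives
\begin{equation}\label{eq:F}
F_K(z):=4\bigl((\I+K)-z(\I-K)\bigr)^{-1}=4\sum_{j\ge0}z^jP_K^j(\I+K)^{-1}.
\end{equation}
In the same way $T_K^{-1}=4\sum_{j<N}J^j\otimes P_K^j(\I+K)^{-1}$, whose first block column is $\sqrt8\,V_{K,N}$. This formula also shows that $T_K^{-1}$ sends $(x_j)_{j<N}$ to the first $N$ Taylor coefficients of $F_K(z)\sum_jz^jx_j$. By Parseval's identity,
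\[
\norm{T_K^{-1}}\le\max_{|z|=1}\norm{F_K(z)} .
\]
At $z=e^{-2i\theta}$ we have $F_K(z)=2e^{i\theta}Z$, where $Z=(K\cos\theta+i\sin\theta\,\I)^{-1}$. The definition of $\gamma(K)$ gives $|\cos\theta|\norm Z\le\gamma(K)$. Since $iZ\sin\theta=\I-KZ\cos\theta$, also $|\sin\theta|\norm Z\le1+\gamma(K)\le2\gamma(K)$. Squaring and adding gives $\norm Z\le\sqrt5\,\gamma(K)$, which proves the bound on $T_K^{-1}$. The last claim follows by letting $N\to\infty$.
\end{proof}

\subsection{Implementation of the two factors}
\begin{lemma}[Encoding one column]\label{lem:column}
Let an exact unit block-encoding of a positive stable $K$ be given, together with numbers $\gamma\ge\gamma(K)$ and $v$ such that $\norm{V_K}\le v\le\sqrt{5/2}\,\gamma$. For $0<\eta\le1/(7\gamma)$, there is a circuit with $O(\gamma\log(1/\eta))$ queries whose encoded block $W_K$, acting on clock and system, satisfies
\[
\Bigl\lVert W_KE-\frac{V_{K,N}}{\sqrt8\,v}\Bigr\rVert\le\eta .
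\]
\end{lemma}

\begin{proof}
Put $s=v/(\sqrt{5/2}\,\gamma)\le1$ and $S=\diag(s,1,\dots,1)\otimes\I$. Then $ST_K$ has an exact unit block-encoding, and its inverse is $T_K^{-1}$ with the first block column divided by $s$. That column is $\sqrt8\,V_{K,N}/s$ and has norm at most $\sqrt{20}\,\gamma$. The other columns form a submatrix of $T_K^{-1}$, which obeys the same bound by Lemma~\ref{lem:inverse}. Hence $\norm{(ST_K)^{-1}}\le\kappa:=\sqrt{40}\,\gamma$. Apply Proposition~\ref{prop:qsvt} to $ST_K$, and observe that
\[
\frac{(ST_K)^{-1}E}{2\kappa}=\frac{\sqrt8\,V_{K,N}}{2\kappa s}=\frac{V_{K,N}}{\sqrt8\,v}.\qedhere
\]
\end{proof}

\begin{theorem}[Cayley-series implementation]\label{thm:general}
Let $A,B$ be positive stable. Suppose that we know numbers $\gamma_A\ge\gamma(A)$, $\gamma_B\ge\gamma(B)$ and $v_A,v_B$ with
\[
\norm{V_{A^*}}\le v_A\le\sqrt{5/2}\,\gamma_A,\qquad
\norm{V_B}\le v_B\le\sqrt{5/2}\,\gamma_B .
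\]
For every $\eps\in(0,1]$ there is a block-encoding of $X$ with error less than $\eps$, normalization $\beta_X=8v_Av_B$, and
\[
q_A=O\Bigl(\gamma_A\log\frac{\gamma_A\gamma_B}\eps\Bigr),\qquad
q_B=O\Bigl(\gamma_B\log\frac{\gamma_A\gamma_B}\eps\Bigr),\qquad q_C=1 .
\]
It uses $a_A+a_B+a_C+\log_2N+O(1)$ ancillas, where $N=O(v_B^2\log(v_Av_B/\eps))$.
\end{theorem}

\begin{proof}
Let $N$ be the least power of two with $N\ge4v_B^2\log(4v_Av_B/\eps)$. By Lemmas~\ref{lem:smith} and~\ref{lem:tail},
\[
\norm{X-X_N}=\norm{(V_{A^*}P_{A^*}^N)^*(\I\otimes C)V_BP_B^N}\le v_Av_B\,e^{-N/(4v_B^2)}\le\eps/4 .
\]
Apply Lemma~\ref{lem:column} to $A^*$ and to $B$ with $\eta=\eps/(80\gamma_A\gamma_B)$. Run the circuit for $W_B$, then $U_C$, then the adjoint of the circuit for $W_{A^*}$. The three circuits share the system register and have separate ancillas, and the first and last share the clock. Counting the clock as an ancilla, the encoded block is
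\[
(W_{A^*}E)^*(\I\otimes C)(W_BE).
\]
The factors and their ideal values are contractions, so this block is within $2\eta$ of $X_N/(8v_Av_B)$. Since $\beta_X\le20\gamma_A\gamma_B$, the total error is at most $\eps/4+2\eta\beta_X\le3\eps/4$. The query counts are those of Lemma~\ref{lem:column}.
\end{proof}

\section{Ordinary Sylvester equation}\label{sec:main}
\subsection{Quantum algorithms in the two regimes}
\begin{theorem}[FoV gap regime]\label{thm:R1}
Under Assumption~\ref{ass:R1}, for every $\eps\in(0,1]$ there is a block-encoding of $X$ with error less than $\eps$ and
\[
\beta_X=\frac4\mu,\qquad q_A,q_B=O\Bigl(\frac1\mu\log\frac1{\eps\mu}\Bigr),\qquad q_C=1 .
\]
\end{theorem}

\begin{proof}
Let $K$ be $A^*$ or $B$. For a unit vector $y$ and real $t$, we have $\norm{(K+it\I)y}\ge\RePart y^*Ky\ge\mu$. Hence $K$ is positive stable and $\gamma(K)\le1/\mu$. The equation $K^*Y+YK=2H(K)$ is solved by $Y=\I$, so Lemma~\ref{lem:smith} gives
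\[
\I=V_K^*\bigl(\I\otimes2H(K)\bigr)V_K\succeq2\mu\,V_K^*V_K .
\]
Apply Theorem~\ref{thm:general} with $\gamma_A=\gamma_B=1/\mu$ and $v_A=v_B=(2\mu)^{-1/2}$.
\end{proof}

\begin{theorem}[Strip-resolvent regime]\label{thm:R2}
Under Assumption~\ref{ass:R2}, one has $\gamma(A),\gamma(B)\le\gamma$. Given any $\gamma_A\in[\gamma(A),\gamma]$, $\gamma_B\in[\gamma(B),\gamma]$ and $\eps\in(0,1]$, there is a block-encoding of $X$ with error less than $\eps$ and
\[
\beta_X=20\gamma_A\gamma_B\le20\gamma^2,\qquad q_A,q_B=O\Bigl(\gamma\log\frac\gamma\eps\Bigr),\qquad q_C=1 .
\]
In particular, $\gamma_A$ and $\gamma_B$ may be the suprema of $\norm{(z\I-A)^{-1}}$ and $\norm{(z\I+B)^{-1}}$ over the strip, as in \cite{WL}.
\end{theorem}

\begin{proof}
The matrices $(z\I-A)^{-1}$ and $(z\I+B)^{-1}$ are the diagonal blocks of $(z\I-M)^{-1}$, so their norms are at most $\gamma$ on the strip. By Lemma~\ref{lem:inverse}, Theorem~\ref{thm:general} applies with $v_A=\sqrt{5/2}\,\gamma_A$ and $v_B=\sqrt{5/2}\,\gamma_B$.
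\end{proof}

\begin{remark}[The banded case]
The normalization $4/\mu$ is at most that of \cite[Theorem 6.7]{WL} for every band half-width $\tau\in[0,1]$. The query bound printed there contains $\log(\tau/(\eps\mu))$, which degenerates as $\tau\to0$. The precisions chosen in its proof give $\log((1+\tau/\mu)/(\eps\mu))$. This has the same order as our $\log(1/(\eps\mu))$, and it is the form of the bound that we recover.

The order $1/\mu$ of the normalization cannot be improved. For $\mu\le\frac12$, the scalars $A=B=\mu$ and $C=\frac12$ satisfy $\norm M\le1$ and give $X=1/(4\mu)$. Every block-encoding with error $\eps$ then has $\beta_X\ge1/(4\mu)-\eps$.
\end{remark}

\subsection{A general nodewise theorem}
If the resolvents of $A$ and $B$ are large at different frequencies, nodewise bounds can give a smaller normalization. To use them, we replace $J$ by a diagonal matrix of roots of unity. The diagonal rescaling in this subsection is the rebalancing of Wang and Liu \cite[Section 5]{WL}. Only the nodes and the error analysis differ.

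\begin{theorem}[Nodewise bounds at roots of unity]\label{thm:nodewise}
Let $A,B$ be positive stable, let $\gamma\ge\gamma(A),\gamma(B)$, and let $\eps\in(0,1]$. Let $N\ge10\gamma^2\log(50\gamma^3/\eps)$ be a power of two, and put $z_k=e^{2\pi ik/N}$ for $0\le k<N$. With $F_K$ as in \eqref{eq:F}, suppose that we know bounds
\[
\norm{F_A(\bar z_k)}\le\rho_{A,k}\le R_A,\qquad \norm{F_B(z_k)}\le\rho_{B,k}\le R_B,\qquad R_A,R_B\ge2,
\]
and set $\Theta=\frac1{8N}\sum_k\rho_{A,k}\rho_{B,k}$. Then $X$ has a block-encoding with error less than $\eps$, normalization $4\Theta$, and
\[
q_A=O\bigl(R_A\log(R_A+\Theta/\eps)\bigr),\qquad q_B=O\bigl(R_B\log(R_B+\Theta/\eps)\bigr),\qquad q_C=1 .
\]
\end{theorem}

\begin{proof}
Put $Y=\frac1{8N}\sum_kF_A(\bar z_k)\,C\,F_B(z_k)$. If $z^N=1$, then $(\I-zP_K)^{-1}=(\I-P_K^N)^{-1}\sum_{j<N}z^jP_K^j$. Orthogonality of the roots of unity and Lemma~\ref{lem:smith} give
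\[
Y=(\I-P_A^N)^{-1}X_N(\I-P_B^N)^{-1}
=X+(\I-P_A^N)^{-1}P_A^NX+XP_B^N(\I-P_B^N)^{-1}.
\]
By \eqref{eq:drop}, $\norm x\le\sqrt2\norm{V_Kx}$. Lemmas~\ref{lem:tail} and~\ref{lem:inverse} therefore bound $\norm{P_A^N}$ and $\norm{P_B^N}$ by $p=\sqrt5\,\gamma e^{-N/(10\gamma^2)}\le\frac12$. Also $\norm X\le\frac52\gamma^2$ by Lemmas~\ref{lem:smith} and~\ref{lem:inverse}. Hence $\norm{Y-X}\le4p\norm X<\eps/2$.

In the matrix $ST_B$, replace $J$ by $\diag(z_k)$ and $S$ by $\diag(\rho_{B,k}/R_B)\otimes\I$. The result has an exact unit block-encoding. Its inverse is block diagonal with blocks $R_BF_B(z_k)/\rho_{B,k}$, so it has norm at most $R_B$. Proposition~\ref{prop:qsvt} then encodes $\sum_k\ket k\bra k\otimes F_B(z_k)/(2\rho_{B,k})$ to accuracy $\min\{1/R_B,\eps/(16\Theta)\}$. Do the same for $A$ at the points $\bar z_k$. Multiply the two encodings with $U_C$ between them, and prepare and unprepare the clock state
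\[
\sum_k\Bigl(\frac{\rho_{A,k}\rho_{B,k}}{8N\Theta}\Bigr)^{1/2}\ket k .
\]
The encoded block is within $\eps/(8\Theta)$ of $Y/(4\Theta)$, which adds at most $\eps/2$ to the error.
\end{proof}

When the $\rho$'s are the exact norms, the substitution $z=e^{2i\theta}$, $t=\tan\theta$ shows that $\Theta$ is a Riemann sum for
\[
\frac1{2\pi}\int_{\R}\norm{(A+it\I)^{-1}}\,\norm{(B-it\I)^{-1}}\,dt .
\]
The overlap sum of \cite{WL} discretizes this same integral, and their normalization is likewise four times the sum.

\section{Discussion}
The two costs in Theorem~\ref{thm:general} are governed by two different norms. The norm of the whole bidiagonal inverse sets the query count, and the norm of its first column sets the normalization. In regime (R1) these are $O(\mu^{-1})$ and $O(\mu^{-1/2})$. This is why the normalization is $O(\mu^{-1})$ with no band assumption.

The column norm is a classical quantity. By Lemma~\ref{lem:smith}, $V_K^*V_K$ solves $K^*G+GK=\I$, and $\norm G$ is the standard measure of sensitivity of a stable Lyapunov equation \cite{HK}. Any known bound on $\norm G$ can therefore be used in Theorem~\ref{thm:general}. As in \cite{WL}, the conditioning bounds are inputs to the algorithm, and we do not address how to estimate them.

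\appendix
\section{Clock length in the strip-resolvent regime}\label{app:strip}
Theorems 6.2 and 6.3 of \cite{WL} leave the ancilla count unspecified. Their proofs use a register that indexes $O(\mu^{-1}\log^2\frac1{\eps\mu})$ nodes in regime (R1), and $O(a^{-1}\log^2\frac\gamma\eps)$ nodes in regime (R2). In regime (R1), Theorem~\ref{thm:general} already gives the smaller value $N=O(\mu^{-1}\log\frac1{\eps\mu})$. In regime (R2), the width of the strip gives a similar bound.

\begin{proposition}
Under Assumption~\ref{ass:R2}, the circuit of Theorem~\ref{thm:R2} may use $N=O(a^{-1}\log\frac\gamma\eps)$.
\end{proposition}

\begin{proof}
Let $K$ be $A$ or $B$, and put $r^2=1+4a/9$. With $w=(1-z)/(1+z)$, we have $F_K(z)=2(1+w)(K+w\I)^{-1}$. If $|z|\le r$ and $|w|\le2$, then $|1+z|=2/|1+w|\ge2/3$, so
\[
\RePart w=\frac{1-|z|^2}{|1+z|^2}\ge-a .
\]
The eigenvalues of $K$ have modulus at most one and real part greater than $a$. Hence $F_K$ has no pole in $|z|\le r$.

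Now let $|z|=r$. If $|w|\le2$, then $-a\le\RePart w<0$ and $\norm{F_K(z)}\le6\gamma$. If $|w|>2$, then $\norm{F_K(z)}\le2(|w|+1)/(|w|-1)\le6\le6\gamma$. Cauchy's estimate for the $N$th coefficient in \eqref{eq:F}, together with $\norm{\I+K}\le2$, gives $\norm{P_K^N}\le3\gamma r^{-N}$. Since $\norm X\le\frac52\gamma^2$,
\[
\norm{X-X_N}=\norm{P_A^NXP_B^N}\le\tfrac{45}2\gamma^4(1+4a/9)^{-N}.
\]
This is at most $\eps/4$ for a power of two $N$ of the stated size. The rest of the proof of Theorem~\ref{thm:general} holds for every $N$.
\end{proof}

\end{document}
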